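# MODEL VALIDATION OVER SHORT HORIZONS: AN ELEMENTARY PROOF OF THE CHO–KASA THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a comparison between two decision makers. One revises his model every period with a constant gain. The other keeps his model until a relative entropy test rejects it. A theorem of Cho and Kasa states that, at a self-confirming equilibrium, their H-functionals agree in the limit as the test threshold vanishes. We give a short proof that uses no large deviations theory, and find that the two functionals are *equal* at every positive threshold. The reason is that the horizon on which they are defined is too short for a rejection to occur.

The proof makes explicit two continuity conditions, one on the learning rule and one on the test statistic. Examples show that neither can simply be dropped. The second can be replaced by the exponential bound on rejections from which the original proof starts.

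JEL Classification Numbers: C120, E590

## 1. Introduction

Constant gain learning has been a standard account of recurrent policy reversals since the work of Sargent [8] and Cho, Williams, and Sargent [4]. Its policymaker, however, never tests his model. Cho and Kasa [2] asked what happens when he does. Their main result, Theorem 4.2, compares the resulting *validation dynamics* with recursive learning by means of H-functionals, which are limiting log moment generating functions.¹

Their proof begins with two statements. The first is that the H-functional of the learning dynamics equals a one-period log moment generating function. The second is that rejection is exponentially unlikely, for which they invoke the large deviation upper bound of Dupuis and Kushner [5]. They then divide sample paths according to whether a rejection occurs, and weigh the rarity of a rejection against its possible effect.

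We avoid both the large deviation bound and the division into cases. With gain $a$, an H-functional looks ahead $\tau/a$ periods, and $\tau$ is sent to zero. Each observation moves the empirical distribution by at most $a$, so all of them together move it by at most $\tau$. A model that passes a continuous test with room to spare therefore survives on *every* sample path. The same reasoning confines the recursive learner's coefficients, and this proves the first statement as well.

The proof uses two continuity conditions that are not listed in [2]. They take the place of the two statements above: the one-period moment generating function must be continuous in the coefficients, and the test statistic must be continuous in the empirical distribution. Without either one the conclusion can fail. We also derive the conclusion for an arbitrary test from the exponential rejection bound alone, so no case reached by the original argument is lost. On the other hand, we do not need stability or differentiability of the mean dynamics, or a differential equation for the test statistic.

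The ingredients have precedents. Comparing the validation dynamics with a model that is never rejected is the first case of Cho and Kasa's proof. Freezing coefficients over a short interval is a standard device in stochastic approximation [5, 6]. Using a bound on speed to obtain a minimum time between threshold crossings is familiar from event-triggered control (Tabuada [9]). Our contribution is to observe that this last idea removes the second case altogether.

Section 2 shows the argument in a scalar example, and Section 3 sets up the general problem. Section 4 contains the entire proof. Section 5, on which the proof does not depend, examines the assumptions. Section 6 comments on what the theorem means.

¹ All numbered references are to the 2005 manuscript [2], which contains the only earlier proof known to us. The published article of the same title [3] studies selection among several models.

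## 2. An Example

A central bank announces an inflation forecast $\theta_s\in[-1,1]$. Inflation responds to the announcement according to

$$y_s=\tfrac12\theta_s+v_s, \tag{2.1}$$

where the $v_s$ are i.i.d. and uniform on $[-\frac12,\frac12]$. The forecast $0$ is self-confirming. We start there and follow the economy for $n=\lceil\tau/a\rceil$ periods.

**2.1. Recursive Learning.** Suppose $\theta_{s+1}=\theta_s+a(y_s-\theta_s)$. Forecast errors are at most $1$ in absolute value, so $|\theta_s|\le\tau$ throughout. The sum of the forecast errors is therefore within $n\tau/2$ of $\sum v_s$.

**2.2. Model validation.** Now suppose the bank tracks average inflation by $\mu_{s+1}=\mu_s+a(y_s-\mu_s)$, starting from $0$. It keeps the forecast $0$ as long as $\mu_s^2/2$, the relative entropy of $N(\mu_s,1)$ with respect to $N(0,1)$, is at most $\rho$. While it does so, $|\mu_s|\le\tau/2$. Rejection is thus impossible if $\tau\le\sqrt{8\rho}$, and the sum of the forecast errors is exactly $\sum v_s$.

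In both cases the log moment generating function of the sum, divided by $n$, tends to $\log\mathsf E e^{\alpha v}$ as $\tau\to0$. The general proof follows the same steps.

## 3. A General Framework

**3.1. Recursive Learning.** The state in period $s$ is $(X_s,Z_s)$. The decision maker observes $X_s$, which lies in a compact set $\mathbf X\subset\mathbb R^m$. Let $\mathcal H_s$ be the history before this state is drawn, and let $\theta_s\in\mathbb R^d$ be the $\mathcal H_s$-measurable vector of coefficients in force. Given an updating function $\Psi$, write $\Psi_s=\Psi(\theta_s,X_s,Z_s)$. Recursive learning with gain $a\in(0,1)$ sets

$$\theta_{s+1}=\theta_s+a\Psi_s. \tag{3.2}$$

Acting on the model $\beta$ induces a distribution $\mathsf P_\beta$ of the state. Define

$$\overline\Psi(\beta)=\mathsf E_\beta\Psi(\beta,X,Z),\qquad \Lambda(\alpha,\beta)=\log\mathsf E_\beta\exp\langle\alpha,\Psi(\beta,X,Z)\rangle .$$

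We retain parts (1), (3) and (4) of Assumption 3.1 in [2], in the following form.

**Assumption 3.1.**

1. *The learning coefficients are kept in a compact convex set $K$ by a projection that acts only when (3.2) leaves $K$. On the boundary of $K$, $\overline\Psi$ points into the interior.*
2. *States are i.i.d. for a given model: conditional on $\mathcal H_s$, the law of $(X_s,Z_s)$ is $\mathsf P_{\theta_s}$.*
3. *There is an $M$ such that $\Lambda(\alpha,\beta)\le M|\alpha|$ for all $\alpha$ and all models $\beta$.*

Fix a date $t$ and a model $\gamma\in K$. For $\tau>0$, let $n=\lceil\tau/a\rceil$, and call $W=\{t,\dots,t+n-1\}$ the *window*. Note that $a(s-t)<\tau$ for all $s\in W$. Set

$$h(\tau,a)=\frac1n\log\mathsf E\Big[\exp\Big\langle\alpha,\sum_{s\in W}\Psi_s\Big\rangle\ \Big|\ \theta_t=\gamma,\ \mathcal H_t\Big]. \tag{3.3}$$

The H-functional $H(\alpha,\gamma,t)$ is $\limsup_{\tau\to0}\limsup_{a\to0}h(\tau,a)$, computed under recursive learning.²

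² The factor $1/n\sim a/\tau$ is misprinted as $\tau/a$ in (3.12) and (3.21) of [2]. The identity that opens their proof requires $a/\tau$. Their two windows also differ by one period, which is immaterial because $\Psi$ turns out to be bounded.

**3.2. Validation Dynamics.** The second decision maker maintains a discounted empirical distribution³

$$\nu_{s+1}=(1-a)\nu_s+a\delta_{X_s}. \tag{3.4}$$

He smooths it by a fixed rule $\nu\mapsto\hat\nu$ and compares the result with the distribution $\mathcal M_\beta$ associated with a model $\beta$. The test statistic is the relative entropy

$$J(\nu,\beta)=I(\hat\nu\,\|\,\mathcal M_\beta).$$

Given a threshold $\rho>0$, his $k$-th reference model $\gamma_k$, with reference value $\rho_k<\infty$, stays in force in period $s$ if and only if

$$J(\nu_s,\gamma_k)\le\rho_k+\rho. \tag{3.5}$$

Otherwise he adopts a minimizer $\gamma_{k+1}$ of $J(\nu_s,\cdot)$, and the minimum becomes $\rho_{k+1}$. How he breaks ties, and whether he then discards old data, will not matter. The functional $H^\rho(\alpha,\gamma,t)$ is the same double limit of (3.3), with $\theta_s$ now the reference model in force.

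The conditional expectation depends on the past through $(\gamma,\rho_k,\nu_t)$, which we hold fixed while taking limits. (Section 5.2 lets the history vary.) For $\gamma$ to be in force at date $t$ however small $\rho$ is, (3.5) requires

$$J(\nu_t,\gamma)\le\rho_k. \tag{3.6}$$

This holds, for instance, if $\gamma$ fits exactly or has just been adopted.

We can now state the two continuity conditions. Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

**Assumption 3.2.**

(C1) *For each $\alpha$, $\Lambda(\alpha,\cdot)$ is continuous at $\gamma$.*

(C2) *$J(\cdot,\gamma)$ is continuous at $\nu_t$ in the distance $\|\cdot\|$.*

Conditions like (C1) are usual in this literature; see (A.3) of Hult, Lindhe, Nyquist, and Wu [6]. Condition (C2) holds for the one smoothing rule specified in [2], which fits a Gaussian distribution and compares it with a nonsingular Gaussian $\mathcal M_\gamma$. Indeed, the first two moments are Lipschitz in $\nu$ because $\mathbf X$ is compact, and Gaussian relative entropy is continuous in these moments wherever it is finite.

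It also holds for a fixed smoothing kernel whose densities with respect to $\mathcal M_\gamma$ are bounded by some $B$. In that case $J=\int f\log f\,d\mathcal M_\gamma$, the smoothed density $f\in L^1$ is Lipschitz in $\nu$, and $u\log u$ is uniformly continuous on $[0,B]$.

³ These are the constant gain weights of Section 2.2 of [2]. In their display (3.17), $a$ and $1-a$ are interchanged.

## 4. Results

We first record what happens when the coefficients stay near $\gamma$, whatever rule selects them. Fix $\alpha$, and let

$$\omega(\delta)=\sup_{|\beta-\gamma|\le\delta}|\Lambda(\alpha,\beta)-\Lambda(\alpha,\gamma)|.$$

**Proposition 4.1.** *Under Assumption 3.1(2), if $|\theta_s-\gamma|\le\delta$ almost surely for all $s\in W$, then*

$$|h(\tau,a)-\Lambda(\alpha,\gamma)|\le\omega(\delta).$$

*Proof.* For $s\in W$, the conditional expectation $\mathsf E[e^{\langle\alpha,\Psi_s\rangle}\mid\mathcal H_s]=e^{\Lambda(\alpha,\theta_s)}$ lies between the two constants $e^{\Lambda(\alpha,\gamma)\pm\omega(\delta)}$. Apply this to the $n$ factors in (3.3), beginning with the last. *Q.E.D.*

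It remains to see that neither decision maker can move far within the window.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, and fix a history satisfying (3.6). If $\overline\Psi(\gamma)=0$, then*

$$H^\rho(\alpha,\gamma,t)=\Lambda(\alpha,\gamma)=H(\alpha,\gamma,t)\qquad\forall\rho>0,\ \forall\alpha,\ \forall t.$$

*In particular, $H^\rho-H\to0$ as $\rho\to0$.*

*Proof.* Consider the validation dynamics. By (3.6) and (C2), there is an $r>0$ such that $J(\nu,\gamma)\le\rho_k+\rho$ whenever $\|\nu-\nu_t\|\le r$. By (3.4), each period moves $\nu_s$ by at most $a$, so it moves by at most $\tau$ within the window. Hence for $\tau\le r$ there is no rejection in the window. Proposition 4.1 with $\delta=0$ gives $H^\rho=\Lambda(\alpha,\gamma)$.

Now consider recursive learning. For a unit vector $u$ and $\epsilon,\lambda>0$, Markov's inequality and Assumption 3.1(3) give

$$\mathsf P_\beta\big(\langle u,\Psi\rangle\ge M+\epsilon\big)\le e^{-\lambda\epsilon}.$$

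Letting $\lambda\to\infty$, and using a countable dense set of $u$, we get $|\Psi|\le M$ almost surely. Since $\overline\Psi(\gamma)=0$, the point $\gamma$ is interior to $K$. So for small $\tau$ the projection is never used in the window, and $|\theta_s-\gamma|\le M\tau$ there. Proposition 4.1 gives $|h(\tau,a)-\Lambda(\alpha,\gamma)|\le\omega(M\tau)$, which tends to $0$ with $\tau$ by (C1). Thus $H=\Lambda(\alpha,\gamma)$. *Q.E.D.*

## 5. Discussion and Extensions

We now relax the assumptions on the test, the tails and the history. We then show that the continuity conditions cannot simply be deleted. All probabilities are conditional on the history at date $t$.

**5.1. General tests and unbounded increments.** The proof in [2] starts from the following bound: for some $c>0$,

$$\mathsf P(\gamma\text{ is rejected in }W)\le e^{-c/a}\quad\text{for all sufficiently small }\tau\text{ and }a. \tag{5.7}$$

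Under (C2) this probability is zero. The bound itself suffices for any test, even when $\Psi$ is unbounded. Here we borrow Cho and Kasa's idea of choosing $\tau$ small relative to $c$.

**Proposition 5.1.** *Keep parts (1) and (2) of Assumption 3.1, and weaken part (3) to $\overline\Lambda(\alpha):=\sup_\beta\Lambda(\alpha,\beta)<\infty$ for all $\alpha$. Then (5.7) implies $H^\rho=\Lambda(\alpha,\gamma)$, while (C1) and $\overline\Psi(\gamma)=0$ imply $H=\Lambda(\alpha,\gamma)$.*

*Proof.* For validation, let $\delta=0$ and let $\sigma$ be the first rejection date. For learning, take $\delta>0$ so small that $\omega(\delta)<\infty$ and the closed $\delta$-ball about $\gamma$ lies in $K$. Let $\sigma$ be the first $s$ with $|a\sum_{j=t}^{s-1}\Psi_j|>\delta$. The exponential Markov inequality, applied to each coordinate, sign and date, gives

$$\mathsf P(\sigma\in W)\le2dn\exp\Big(nL-\frac{\delta}{a\sqrt d}\Big),\qquad L=\max_{i,\pm}|\overline\Lambda(\pm e_i)|.$$

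So for both dynamics $|\theta_s-\gamma|\le\delta$ before $\sigma$, and there is a $c>0$ with $\mathsf P(\sigma\in W)\le e^{-c/a}$ for all small $\tau$ and $a$.

Modify the process by putting $\gamma$ in force from date $\sigma$ on. Proposition 4.1 applies to the modified process, so its expectation in (3.3) is at least $e^{n(\Lambda(\alpha,\gamma)-\omega(\delta))}$. The two processes agree on the window unless $\sigma\in W$. By the Cauchy–Schwarz inequality, that event contributes at most

$$\exp\Big(\frac n2\,\overline\Lambda(2\alpha)-\frac c{2a}\Big)$$

to either expectation. For small $\tau$, the ratio of the two expectations therefore tends to $1$ as $a\to0$. Hence the H-functional is within $\omega(\delta)$ of $\Lambda(\alpha,\gamma)$. For learning, let $\delta\to0$. *Q.E.D.*

This covers kernel smoothing with a vanishing bandwidth. Suppose the smoothed density with respect to $\mathcal M_\gamma$ follows $f_{s+1}=(1-a)f_s+a\kappa_{X_s}$. The probability densities $\kappa_x$ may depend on $a$ and $s$, provided that $a\kappa_x\le B$ and $\mathsf E_\gamma\kappa_X\le B$ pointwise for a constant $B\ge1$.⁴ Let $I_s=\int f_s\log f_s$, with all integrals taken against $\mathcal M_\gamma$, and suppose $I_t\le\rho_k$.

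To bound the probability of a first rejection, we may keep $\gamma$ in force throughout. Nonnegativity of relative entropy and Jensen's inequality give

$$I_{s+1}=(1-a)\int f_s\log f_{s+1}+a\int\kappa_{X_s}\log f_{s+1}\le I_s+a\log\int\kappa_{X_s}f_{s+1}.$$

Since $f_{s+1}\le f_s+B$, it follows that $\mathsf E[e^{(I_{s+1}-I_s)/a}\mid\mathcal H_s]\le2B$. By Markov's inequality and a union bound, a rejection in $W$ has probability at most $n(2B)^ne^{-\rho/a}$. This gives (5.7) with $c=\rho/2$.

⁴ If $X$ has a bounded Lebesgue density and $\kappa_x(y)\le Cb^{-m}\mathbf 1_{|x-y|\le b}$, it is enough that $a/b^m$ stay bounded. See Agrawal [1] for related concentration bounds for multinomial samples.

**5.2. Other histories.** Return to Assumption 3.1, and suppose (C2) holds uniformly in the following sense. For all $C,\epsilon>0$ there is an $r>0$ such that

$$J(\nu,\gamma)\le C\ \text{ and }\ \|\nu'-\nu\|\le r\quad\Longrightarrow\quad J(\nu',\gamma)\le J(\nu,\gamma)+\epsilon. \tag{5.8}$$

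Both rules in Section 3.2 have this property. The kernel argument is already uniform, and the Gaussian formula has compact sublevel sets in the mean and covariance.

The first paragraph of the proof of Theorem 4.2 then allows the date and the history to vary with $a$ and $\rho$. It needs only that, as $a\to0$, $\rho_k$ stay bounded and the margin $\rho_k+\rho-J(\nu_t,\gamma)$ stay bounded away from zero. The margin condition is automatic at a fixed calendar date $t$ if $\gamma$ entered service with a statistic of at most $\rho_k$, because the empirical distribution has since moved by at most $at\to0$.

With no margin, a rejection may come at once, and the limit $\rho\to0$ becomes useful. Suppose that $\rho_k=0$, that old data are kept, and that $\gamma$ is identified, in the sense that

$$\delta(\rho):=\sup\{|\beta-\gamma|:\|\mathcal M_\beta-\mathcal M_\gamma\|\le2\sqrt\rho\}\to0\quad\text{as }\rho\to0.$$

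Take any history with $J(\nu_t,\gamma)\le\rho$. By (5.8), $J(\nu_s,\gamma)\le2\rho$ throughout a short enough window. Any model $\beta$ adopted at $s\in W$ fits at least as well as $\gamma$. Pinsker's inequality, $\|P-Q\|^2\le I(P\|Q)/2$ [10, Lemma 2.5], therefore puts both $\mathcal M_\beta$ and $\mathcal M_\gamma$ within $\sqrt\rho$ of $\hat\nu_s$. Proposition 4.1 now gives

$$|H^\rho(\alpha,\gamma,t)-\Lambda(\alpha,\gamma)|\le\omega(\delta(\rho)).$$

Under (C1) this tends to zero with $\rho$, uniformly over such histories.

**5.3. Why continuity is needed.** In both examples the models range over $K=[-1,1]$, $\gamma=0$, and the $Z_s$ are independent fair signs. Assumption 3.1 holds, and the mean dynamics $\overline\Psi(\beta)=-\beta$ are smooth and stable.

*Dropping (C1).* Let $\Psi=Z\,\mathbf 1_{\beta=0}-\beta$, and use any test satisfying (C2). The first paragraph of the proof of Theorem 4.2 gives $H^\rho=\log\cosh\alpha$. The recursive learner moves to $aZ_t$ and then decays geometrically without reaching $0$. Thus $\sum_W\Psi_s=(1-a)^{n-1}Z_t$, and $H=0$.

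*Dropping (C2).* Let $\Psi=Z-\beta$, so that (C1) holds and $H=\log\cosh\alpha$. Let $X_s=\tanh(\theta_s+\varepsilon_s)$, where the $\varepsilon_s$ are i.i.d. Student variables with three degrees of freedom, independent of the $Z_s$. Let $\mathcal M_\beta$ be the law of $\tanh(\beta+\varepsilon)$. Smooth by matching a moment:

$$\hat\nu_s=\mathcal M_{\mu_s},\qquad\mu_s=\int\operatorname{artanh}x\ \nu_s(dx).$$

Start from $\nu_t=\mathcal M_0$ and $\rho_k=0$, and keep old data.

The statistic for a model $\beta$ is $D(\mu_s-\beta)$, where

$$D(u)=2\,\mathsf E\log\frac{3+(\varepsilon+u)^2}{3+\varepsilon^2}.$$

This function is smooth, even, Lipschitz, zero at $0$, and strictly increasing in $|u|$. While $\beta$ is in force, $u_s=\mu_s-\beta$ obeys $u_{s+1}=(1-a)u_s+a\varepsilon_s$, and so follows $\dot u=-u$ in mean square as $a\to0$. The statistic of a given model thus has a deterministic approximation of the kind assumed in [2].

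Now take $\rho<D(1/2)$ and $L>0$, and put $p_L=\mathsf P(|\varepsilon|\le L)$. Consider the event that $a\varepsilon_t\in[-1,-\frac12]$ and $|\varepsilon_s|\le L$ in the rest of the window. For small $a$, its probability is at least a constant times $a^3p_L^{\,n-1}$.

On this event the model $0$ is replaced at date $t+1$ by $\beta=a\varepsilon_t\le-\frac12$, with reference value $0$. Thereafter $|u_s|\le L\tau$, so the new model survives the window once $D(L\tau)\le\rho$. Consequently $\sum_W\Psi_s\ge\sum_WZ_s+(n-1)/2$. The event is independent of the $Z_s$, so for $\alpha>0$

$$H^\rho\ge\log\cosh\alpha+\frac\alpha2+\log p_L.$$

Letting $L\to\infty$ gives $H^\rho-H\ge\alpha/2$ for all $\rho<D(1/2)$. In particular, (5.7) is a restriction on the test. It does not follow from a large deviation bound for the learning dynamics.

## 6. Concluding Remarks

Under two continuity conditions, the validation and learning H-functionals coincide because neither decision maker has time to change his mind appreciably. The proof requires only a bound on step sizes and the law of iterated expectations.

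The proof also shows a limit of the result. Equality holds at every threshold, so these functionals do not distinguish a stringent test from a lax one. Cho and Kasa go on to draw conclusions about escape routes and escape times by appeal to Kushner [7]. That step lies outside their Theorem 4.2, and we make no claim about it. It concerns horizons long enough to contain many rejections, where the size of the threshold should matter.
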